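# A Short Proof of Optimal Prediction on a Labeled Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesa-Bianchi, Gentile and Vitale showed that their algorithm TREEOPT predicts the binary labels of any tree with a number of mistakes that is optimal up to a constant factor. We give a short, self-contained proof of this theorem, for the same algorithm and with an explicit constant. One induction shows that, over a whole run, the wrongly estimated forks have total degree linear in the cutsize. What remains is binary search on lines supplied by the presentation order. The same argument covers the Halving algorithm, and the same induction leads to the running time bound of TREEOPT.

## 1 Introduction

Many classification problems on networked data ask for the labels of the nodes of a known graph. In the online version, an adversary presents the nodes one at a time, and the learner guesses each label before seeing it. The difficulty of a labeling is measured by its *cutsize*, the number of edges joining different labels. Trees are a central case, since a general graph can be replaced by one of its spanning trees.

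Cesa-Bianchi, Gentile and Vitale [2] settled this case up to constant factors. For every tree $T$ and cutsize budget $K$ they defined a quantity $\mathrm{LB}(T,K)$, and showed that every deterministic learner can be forced to make that many mistakes. Their main result [2, Theorem 12] is that an efficient algorithm, TREEOPT, makes $\mathcal O(\mathrm{LB}(T,K))$ mistakes without knowing $K$.

In this paper we give a simpler proof of that result. TREEOPT estimates the labels at the branching points, or *forks*, of the subtree spanned by the revealed nodes, and then applies a nearest neighbor rule. We show that only $\mathcal O(K)$ edges of this subtree are ever incident to a fork while its estimate is wrong. These edges can be treated as additional cut edges, after which the analysis is one-dimensional.

The upper bound consists of two lemmas and a charging argument, all in Section 4. We also prove the lower bound, the comparison with the Halving algorithm, and the running time bound. No result of [2] is assumed.

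### 1.1 Related work

The proof in [2] decomposes each cluster of equal labels into a frame, frame-lines, grafted trees, shrubs and shafts. It bounds the mistakes on each kind of part, and maps the parts to lines. This takes nine lemmas, three of which are stated without proof. The SHAZOO algorithm of Vitale, Cesa-Bianchi, Gentile and Zappella [7] extends TREEOPT to weighted trees, and its bound is again expressed through lines found inside the clusters. Herbster, Pasteris and Ghosh [5] match the bound of [2] on trees with a different predictor, derived from the Ising model, for which they develop per-cluster bounds on general graphs. Our proof needs no description of the inner structure of a cluster. It does not even use the fact that the fork estimates minimize the cutsize.

Several ingredients are borrowed. The algorithm, blankets, the dichotomic adversary, the step of keeping the $K$ longest lines, and the data structure of Section 5 come from [2]. The recursion in Lemma 6 is standard and appears in [2, 7]. The logarithmic bound for nearest neighbor on a line is due to Herbster, Lever and Pontil [4]. Fakcharoenphol and Kijsirikul [3], building on [1], charge each mistake to a cut edge on a route leaving the presented node, as we do. The paths we call legs are those chosen by the greedy online Steiner tree algorithm [6]. To our knowledge, the new steps are Lemma 4 and its use to reduce the whole analysis to the legs.

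### 1.2 Preliminaries

Let $T$ be a tree with $n$ nodes and labeling $\boldsymbol y\in\{-1,+1\}^n$. An edge is a **$\phi$-edge** if its endpoints have different labels. The **clusters** are the components left after deleting the $\phi$-edges. The learner knows $T$. At time $t=1,\dots,n$ it receives a new node $i_t$ and predicts $y_{i_t}$, after which $i_t$ is **revealed**.

For $1\le K<n$, let $m(A,T,\le K)$ be the largest number of mistakes of algorithm $A$ over all presentation orders and all labelings with cutsize between $1$ and $K$. Let $\mathrm{OPT}(T,K)$ be its minimum over deterministic $A$.

We write $\pi(u,v)$ for the path from $u$ to $v$, and $d(u,v)$ for its length. A **line** $\ell$ is a path with $|\ell|\ge1$ edges, and its two end nodes are its **terminals**. We set $m_\ell=\lfloor\log_2(|\ell|+1)\rfloor$ and $\mathrm{sgn}(0)=0$.

## 2 Lower bounds

We recall the definition of LB from [2]. In a set of edge-disjoint lines, a line is **grafted** if one of its terminals is internal to another line. The set is a **connected blanket** if:

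1. the union of its lines is connected;
2. no node is internal to two lines;
3. each grafted line meets the other lines only at the node where it is grafted.

A **blanket** is a subset of a connected blanket, and
$$\mathrm{LB}(T,K)=\max\Big\{\sum_{\ell\in L}m_\ell \;:\; L\text{ is a blanket of }K\text{ lines}\Big\}.$$
Any $K$ single edges form a blanket, so $\mathrm{LB}(T,K)\ge K$. The following is [2, Theorem 1], with essentially the same adversary.

**Theorem 1** *For every tree $T$ and $1\le K<n$, we have $\mathrm{OPT}(T,K)\ge\mathrm{LB}(T,K)$.*

**Proof:** Let $L$ be a blanket of $K$ lines, contained in a connected blanket $L_0$. Some line $\ell_0\in L_0$ is not grafted, since by condition 3 a line onto which another is grafted is not itself grafted. Root $T$ at a terminal $r$ of $\ell_0$.

The top node of each line of $L_0$ is one of its terminals. Indeed, suppose it were an internal node $z$. Then $z\ne r$, and by conditions 1 and 2 the path $\pi(z,r)$ starts along a line grafted at $z$. By condition 3 this path cannot reach $\ell_0$, a contradiction.

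On each $\ell\in L$ the adversary places one $\phi$-edge or none, which gives $|\ell|+1$ ordered options. It uses no other $\phi$-edges. It first forces a mistake on $r$, and then treats the lines in order of increasing depth of their top nodes. When $\ell$ is reached, the label of its top node is determined, and none of its other nodes has been presented. The label of the $j$-th node below the top tells whether the $\phi$-edge is among the first $j$ edges. Binary search among $2^{m_\ell}$ options therefore forces $m_\ell$ mistakes.

This gives $1+\sum_{\ell\in L}m_\ell$ mistakes with cutsize at most $K$. If the labeling would be constant, the adversary reverses its last answer, which loses one mistake and makes the cutsize $1$. ■

## 3 The optimal tree algorithm

For $t\ge2$, let $S_t$ be the smallest subtree containing $i_1,\dots,i_{t-1}$, and let $\deg_t$ denote degree in $S_t$. Unrevealed nodes of $S_t$ have degree at least $2$. Those of degree at least $3$ are **forks**. A **hinge node** is a fork or a revealed node. Cutting $S_t$ at its hinge nodes divides it into **hinge lines**.

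The **estimate** $\widetilde y_v(t)$ of a hinge node $v$ is computed by rooting $S_t$ at $v$ and voting from the leaves upwards. A revealed node votes its label, and any other node votes the sign of the sum of its children's votes. Then $\widetilde y_v(t)\in\{-1,0,+1\}$ is the vote of $v$.

> **Algorithm TREEOPT** (time $t$). Let $s_t$ be the node of $S_t$ closest to $i_t$.
>
> 1. If $s_t$ is a hinge node, predict the first nonzero value among $\widetilde y_{s_t}(t),\,-1$.
> 2. Otherwise, let $h,h'$ be the terminals of the hinge line through $s_t$, with $d(s_t,h)\le d(s_t,h')$. Predict the first nonzero value among $\widetilde y_h(t),\,\widetilde y_{h'}(t),\,-1$.

This is the algorithm of [2] in different notation. The lb-trees used there are the pieces of $S_t$ cut at the revealed nodes, and the vote is the procedure FLEP. Our two rules are rules 1 and 2 there, and passing from $i_t$ to $s_t$ is rule 3.

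The analysis uses only one property, which is immediate from the two rules.

> **(H)** At each time $t\ge3$ there is a hinge node $h_t$, at minimum distance from $i_t$, whose estimate is either $0$ or equal to the prediction.

For $t\ge2$ we call $\pi(i_t,s_t)$ the **leg** of time $t$. It has no edges if $i_t\in S_t$. Since $S_{t+1}$ is $S_t$ with this leg added, the legs partition the edges of $T$. Both $i_t$ and $s_t$ are hinge nodes at all times after $t$. Hence every hinge line lies within a single leg.

## 4 Mistake bound analysis

We first note that, at the cost of a constant factor, the blanket conditions can be ignored.

**Lemma 2** *Any set $L$ of $M\ge K$ edge-disjoint lines satisfies $\sum_{\ell\in L}m_\ell\le\frac{4M}{K}\,\mathrm{LB}(T,K)$.*

**Proof:** The smallest subtree containing the lines has at most $2M$ leaves, and so fewer than $2M$ nodes of degree at least $3$. Cut it at these nodes and at the terminals of the lines. We obtain between $M$ and $4M$ pieces, which form a connected blanket with no grafted lines. Cutting a line in two does not decrease the sum of the $m_\ell$, because the value of the whole line exceeds that of its longer part by at most $1$. So the pieces have total value at least $\sum_{\ell\in L}m_\ell$. The $K$ longest pieces form a blanket carrying at least a fraction $K/(4M)$ of this total. ■

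Now fix a presentation order and a labeling of cutsize $k\ge1$.

**Definition 3** *A fork $v$ is **unreliable** at time $t$ if $\widetilde y_v(t)\ne y_v$. The **weight** of a node $v$ is $w(v)=\deg_t(v)-2$, where $t$ is the last time at which $v$ is an unreliable fork. If there is no such time, $w(v)=0$. For a set $R$ of nodes, $w(R)=\sum_{v\in R}w(v)$.*

The next lemma is the heart of the proof.

**Lemma 4** *The total weight of all nodes is at most $2(k-1)$.*

**Proof:** Let $R$ be a nonempty connected set of nodes with the same label, say $+1$. Let $b(R)\ge1$ be the number of edges of $T$ leaving $R$. We show by induction on $|R|$ that
$$w(R)\le2\big(b(R)-1\big).\tag{1}$$
The lemma follows by summing over the $k+1$ clusters, whose values of $b$ add up to $2k$.

If $w(R)=0$ there is nothing to prove. Otherwise, let $t$ be the last time at which $R$ contains an unreliable fork, and let $v$ be such a fork. Consider the votes in $S_t$ rooted at $v$. Let $W$ be the component containing $v$ of the set of nodes of $R\cap S_t$ that vote $0$ or $-1$. Among the edges of $S_t$ leaving $W$, suppose that $p$ leave $R$ and $q$ stay in $R$.

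No node of $W$ is revealed, since revealed nodes of $R$ vote $+1$. Thus, for $x\in W$, the sum of the votes of the children of $x$ is a nonpositive integer. It is therefore at most its own sign, which is the vote of $x$. Add these inequalities over $W$ and cancel the votes of $W\setminus\{v\}$. We find that the $p+q$ children outside $W$ have total vote at most that of $v$, hence at most $0$. The $q$ children in $R$ all vote $+1$, so $q\le p$.

Degrees never decrease, and nodes of $W$ have degree at least $2$ in $S_t$. The choice of $t$ therefore gives
$$w(W)\le\sum_{x\in W}\big(\deg_t(x)-2\big)=p+q-2\le2(p-1),$$
where the equality holds because $W$ spans $|W|-1$ edges.

Each component $R_j$ of $R\setminus W$ is joined to $W$ by exactly one edge, and all other edges leaving $R_j$ leave $R$. Hence $\sum_j(b(R_j)-1)\le b(R)-p$. By induction, $w(R)\le2(p-1)+2(b(R)-p)$, which is (1). ■

Call an edge **marked** if it is a $\phi$-edge, or if at some time $t$ it is an edge of $S_t$ incident to an unreliable fork. A node of positive weight is responsible for $w(v)+2\le3w(v)$ marked edges. By Lemma 4,
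$$\text{at most }k+6(k-1)\le7k\text{ edges are marked.}\tag{2}$$

**Theorem 5** *Let $A$ be* TREEOPT*, or any other algorithm with property* (H)*. For every tree $T$ and $1\le K<n$,*
$$m(A,T,\le K)\le73\,\mathrm{LB}(T,K)\le73\,\mathrm{OPT}(T,K).$$

**Proof:** Fix a presentation order and a labeling of cutsize between $1$ and $K$. By (2), after marking arbitrary extra edges if needed, the number $M$ of marked edges satisfies $K\le M\le7K$.

Suppose a mistake occurs at time $t\ge3$. By (H), either $h_t$ is an unreliable fork or $\pi(i_t,h_t)$ contains a $\phi$-edge. This path passes through $s_t$, so one of the following cases holds.

*(a) The leg of time $t$ contains a $\phi$-edge.* Legs are edge-disjoint, so this happens at most $K$ times.

*(b) $s_t=h_t$ is an unreliable fork.* Such a step either reveals the fork or increases its degree. At a given node $v$, these steps thus occur at distinct degrees in $\{3,\dots,w(v)+2\}$. By Lemma 4 there are at most $2(K-1)$ of them in all.

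*(c) $\pi(s_t,h_t)$ contains a marked edge.* This path lies in a hinge line, and hence in a leg. Give each leg a direction, and consider first the mistakes for which the walk from $s_t$ to $h_t$ follows that direction. For each marked edge $e$, let $\ell_e$ be the longest directed subline of its leg that ends with $e$ and contains no other marked edge. These $M$ lines are edge-disjoint.

Charge the mistake to the first marked edge $e$ on the walk. Then $s_t$ lies on $\ell_e$, at a distance $x_t\in\{1,\dots,|\ell_e|\}$ from its last node. If an earlier mistake at time $\tau$ was also charged to $e$, then $s_\tau$ is a hinge node at time $t$, and so
$$x_t\le d(s_t,h_t)\le d(s_t,s_\tau)=|x_t-x_\tau|.$$
As $x_\tau\ge1$, this forces $x_t\le x_\tau/2$. Hence $e$ is charged at most $1+m_{\ell_e}$ times. By Lemma 2, the total charge is at most $7K+28\,\mathrm{LB}(T,K)$. Reversing all directions gives the same bound for the remaining mistakes of case (c).

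Including the first two steps, the number of mistakes is at most
$$2+K+2(K-1)+2\big(7K+28\,\mathrm{LB}(T,K)\big)=17K+56\,\mathrm{LB}(T,K).$$
We conclude using $K\le\mathrm{LB}(T,K)$ and Theorem 1. ■

This completes the proof of optimality. The rest of the paper derives the companion results of [2].

### 4.1 Comparison to the Halving algorithm

Call a labeling **minimal** at time $t$ if it has the least cutsize among those consistent with the revealed labels. HALVING predicts the label that most minimal labelings give to $i_t$, breaking ties arbitrarily.

Let $c_t(v,a)$ be the least cutsize of a consistent labeling that gives $v$ the label $a$. The **value** $\Delta_t(v)$ of a fork $v$ is the sum of its children's votes when $S_t$ is rooted at $v$, so that $\widetilde y_v(t)=\mathrm{sgn}\,\Delta_t(v)$. The following standard fact is proved in the appendix.

**Lemma 6** *Every fork $v$ satisfies $\Delta_t(v)=c_t(v,-1)-c_t(v,+1)$.*

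Thus a hinge node has estimate $\sigma\ne0$ exactly when all minimal labelings give it the label $\sigma$. We now recover [2, Theorem 14].

**Theorem 7** HALVING *has property* (H)*, and so obeys the bound of Theorem 5. On a labeling of cutsize $K\ge1$, it disagrees with* TREEOPT *at most $146\,\mathrm{LB}(T,K)$ times.*

**Proof:** Minimal labelings have no $\phi$-edges outside $S_t$, so they give $i_t$ and $s_t$ the same label. This proves (H) when $s_t$ is a hinge node. Otherwise, let the terminals $h,h'$ of its hinge line be at distances $a\le a'$ from $s_t$. We may assume that $h$ has estimate $\sigma\ne0$.

Group the minimal labelings by their restriction to the nodes of $S_t$ not internal to this line. In a group where $h'$ has label $\sigma$, so does $s_t$. Any other group has $a+a'$ members, one for each position of the single $\phi$-edge on the line, and $a'$ of them give $s_t$ the label $\sigma$. So $\sigma$ has a strict majority unless $a=a'$ and $h'$ has estimate $-\sigma$. In that case either prediction satisfies (H).

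Finally, each disagreement is a mistake of one of the two algorithms. ■

## 5 Efficient implementation

The bound (2) also leads to the running time stated in [2, Theorem 15]. Let $D_T$ be the diameter of $T$, and let $n_f$ be the number of its nodes of degree at least $3$.

**Theorem 8** *On a labeled tree with $n\ge3$ nodes and cutsize $K\ge1$,* TREEOPT *can be run in space $\mathcal O(n)$ and total time $\mathcal O(\min\{n_f,K\}K+n\log D_T)$.*

We use the signals of [2], and drop the index $t$ from values. Two hinge nodes are **neighbors** if a hinge line joins them. A revealed node $u$ sends each neighbor $v$ the **signal** $[u\to v]=y_u$. A fork $u$ sends the vote it casts when $S_t$ is rooted at $v$. Internal nodes of hinge lines pass votes on unchanged, so every fork $u$ satisfies
$$\Delta(u)=\sum_{v}[v\to u],\qquad[u\to v]=\mathrm{sgn}\big(\Delta(u)-[v\to u]\big).\tag{3}$$
A fork $u$ is **weak** if $|\Delta(u)|\le1$. Any other fork sends $\mathrm{sgn}\,\Delta(u)$ to all its neighbors. Let $f(u)$ be the number of neighbors of $u$ that are forks, and put $\mu=\min\{n_f,K\}$. The next lemma is proved in the appendix.

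**Lemma 9** *At any time, the sum of $f(u)$ over the weak forks is $\mathcal O(\mu)$.*

**Proof of Theorem 8:** Each node of $S_t$ lists its edges in $S_t$. Each hinge line has a record of its terminals, accessible from its two end edges. Each fork stores its value, a doubly linked list of its neighboring forks, and its signals to them. Any other signal can be computed in constant time by (3).

We find $s_t$ by following precomputed pointers towards $i_1$, at total cost $\mathcal O(n)$. If $s_t$ is not a hinge node, we walk along its hinge line in both directions at equal speed until we reach a terminal. This gives both terminals in time $\mathcal O(d(s_t,h_t))$. The line is then split at $s_t$, which at least halves the length of the hinge line containing each edge of $\pi(s_t,h_t)$. All these walks therefore cost $\mathcal O(n\log D_T)$.

Once $y_{i_t}$ is known, we update the records and signals at $s_t$. This takes constant time, unless a fork is revealed, which costs its degree and happens at most once per node. Only signals pointing away from $i_t$ can change, and we propagate the changes outwards. The value of each existing fork $u$ changes at most once, and by at most $2$. If it changes, and $u$ is weak before or after, we **scan** $u$: we recompute its $f(u)$ stored signals and update their recipients. Otherwise its signals are unchanged. It remains to bound the cost of the scans.

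Consider the potential
$$\Psi=\sum_{u\text{ fork}}f(u)\max\{0,\,2-|\Delta(u)|\},$$
which is $\mathcal O(\mu)$ by Lemma 9. A step creates at most one fork, which adds $\mathcal O(1)$ to $\Psi$ and to the numbers $f(u)$ in total.

At most $K$ steps increase the least consistent cutsize. By Lemma 9, applied before and after the step, each of these spends $\mathcal O(\mu+1)$ on scans and adds $\mathcal O(\mu)$ to $\Psi$.

In any other step, the two numbers $c_t(u,\pm1)$ do not decrease and their minimum stays the same. By Lemma 6, a value that changes then grows in absolute value. So a scanned fork $u$ was weak before the step, and its change lowers $\Psi$ by at least $f(u)$. The total cost of the scans is thus $\mathcal O(\mu K+n)$. ■

## 6 Further research

We have not tried to optimize the constant in Theorem 5, and we leave open the best ratio between the mistakes of TREEOPT and OPT. It would also be interesting to find a weighted form of Lemma 4, which might shorten the analysis of SHAZOO [7] in the same way.

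## References

[1] B. Awerbuch and Y. Azar. Competitive multicast routing. *Wireless Networks*, 1(1):107–114, 1995.

[2] N. Cesa-Bianchi, C. Gentile, and F. Vitale. Fast and optimal prediction on a labeled tree. In *Proc. 22nd COLT*, 2009.

[3] J. Fakcharoenphol and B. Kijsirikul. Low congestion online routing and an improved mistake bound for online prediction of graph labeling. arXiv:0809.2075, 2008.

[4] M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *Proc. NIPS*, 2008.

[5] M. Herbster, S. Pasteris, and S. Ghosh. Online prediction at the limit of zero temperature. In *Proc. NIPS*, pages 2935–2943, 2015.

[6] M. Imase and B.M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3):369–384, 1991.

[7] F. Vitale, N. Cesa-Bianchi, C. Gentile, and G. Zappella. See the tree through the lines: the Shazoo algorithm. In *Proc. NIPS*, pages 1584–1592, 2011. Full version: arXiv:1301.5160.

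## A Proofs

The two lemmas proved here are not used in Theorems 1 and 5.

**Proof of Lemma 6:** Root $T$ at $v$. Let $g_u(a)$ be the least cutsize of a consistent labeling of the subtree of $u$ that gives $u$ the label $a$, or $\infty$ if there is none. Put $\delta(u)=g_u(-1)-g_u(+1)$. If $u$ is revealed, then $\mathrm{sgn}\,\delta(u)=y_u$. Otherwise, summing over the children $x$ of $u$,
$$g_u(a)=\sum_x\min\{g_x(a),\,g_x(-a)+1\}.$$
Each $\delta(x)$ is an integer or infinite, so $\delta(u)=\sum_x\mathrm{sgn}\,\delta(x)$. By induction, $\delta$ vanishes outside $S_t$, and $\mathrm{sgn}\,\delta(u)$ is the vote of $u$ for $u\in S_t$. Hence $\delta(v)=\Delta_t(v)$. ■

**Proof of Lemma 9:** Under the neighbor relation, the forks form a forest with at most $n_f$ nodes. So the sum is at most $2n_f$.

For the bound $\mathcal O(K)$, call a signal into a fork $v$ *false* if it equals $-y_v$. If its hinge line has no $\phi$-edge, the sender $u$ is a fork with $y_u=y_v$. Then (3) gives $y_u\Delta(u)\le0$, so $u$ is unreliable. Every false signal therefore crosses a marked edge, and by (2) there are at most $14K$ false signals.

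Root the tree of hinge nodes at $i_1$, so that each fork has at least two children. A fork that sends $0$ to its parent either receives $0$ from all its children, or receives both signs and hence a false signal. In the forest formed by the forks that send $0$ to their parents, those of the first kind have at least two children, and all leaves are of the second kind. This forest thus has at most $28K$ nodes.

Let a weak fork $v$ receive $p_v$ false signals, and $z_v$ zeros from its children. Allowing for a zero from its parent, we have $1\ge y_v\Delta(v)\ge\deg_t(v)-2p_v-z_v-1$. Hence
$$f(v)\le\deg_t(v)\le3\big(\deg_t(v)-2\big)\le3(2p_v+z_v).$$
Since $\sum_vp_v\le14K$ and $\sum_vz_v\le28K$, the lemma follows. ■
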